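# Trading stages for measurements in ℓ₁ minimization: a lower bound for all matrices, sharp for decaying signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study uniform recovery of $k$-sparse vectors of $\mathbb R^n$ by the $r$ stage continuation of Chrétien's two stage $\ell_1$ algorithm. For $k\ge12r$, every matrix needs $\Omega(k+k\ln(en/k)/r)$ rows, even if only rapidly decaying signals have to be recovered. Gaussian matrices attain this order simultaneously for all signals whose sorted moduli decay at a given geometric rate, when $r=O(\ln k)$. For such signals and $n$ polynomial in $k$, order $\ln(en/k)$ stages are therefore necessary and sufficient to reach $O(k)$ measurements. On the class of all $k$-sparse signals, two stages never improve on one.

## I. INTRODUCTION

Let $\Sigma_k$ be the set of vectors of $\mathbb R^n$ with at most $k$ nonzero entries. We want to recover $x\in\Sigma_k$ from $y=Ax$, where $A\in\mathbb R^{m\times n}$ has as few rows as possible. For a suitable matrix, searching for the sparsest solution succeeds with $m=2k$ [3]. Its convex relaxation
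$$\Delta_1(y)=\operatorname{argmin}\|z\|_1\quad\text{s.t.}\quad Az=y$$
loses a logarithmic factor, as the following known result shows. Throughout, $c$ and $C$ are positive absolute constants.

**Lemma I.1** [4], [5], [6] *Let $2\le k\le n$.*

*i. If $\Delta_1$ recovers every $x\in\Sigma_k$ as its unique solution, then $m\ge ck\ln(en/k)$.*

*ii. If $m\ge Ck\ln(en/k)$, a Gaussian matrix has this property with high probability.*

### A. Reweighted, alternating and two stage relaxations

Several methods try to reduce this loss by solving more than one linear program. Reweighted $\ell_1$ minimization [7] lowers the penalty on the large entries of the previous solution. The alternating $\ell_1$ algorithm [2], iterative support detection [8] and selective $\ell_1$ minimization [9] remove that penalty altogether. We say that they *release* these entries. The two stage algorithm of Chrétien [1] releases the $\rho m$ largest entries once, and [1] reports that two stages seem to suffice in most simulations.

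The known gains are mostly for signals with unequal moduli. Khajehnejad, Xu, Avestimehr and Hassibi [10] show that a second, weighted, stage strictly raises the Gaussian weak threshold for certain amplitude distributions. Decay also helps sparse Bayesian learning [13] and orthogonal matching pursuit [11], the latter under a restricted isometry property (RIP) of order $k+1$. Fletcher, Rangan and Goyal [12] reach $O(k)$ measurements with a sequential method, for a random support and a known exponential power profile.

These results do not say how many measurements $r$ linear programs can save when one matrix has to serve all supports.

### B. The tradeoff

We prove that the logarithmic factor can be divided by at most a constant times $r$, for every matrix (Theorem III.1, for $k\ge12r$). If every $m$ columns are independent, this holds for any rule that releases entries of the previous solution, even a rule that knows the signal.

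We then show that Gaussian matrices attain
$$m\asymp k+\frac{k\ln(en/k)}{r}\tag{1}$$
uniformly over the $k$-sparse signals of *width* at most $b$, for $r\le3+\ln(k/b)$ (Theorem III.2 and Corollary III.1). The width, defined below, measures how many entries have comparable moduli. For large $r$, (1) can be far below the bound of Lemma I.1, so the usual RIP of order $2k$ is not available.

A random rescaling of the columns extends (1) to every fixed $k$-sparse signal, when $r\le\min(\ln k,k/12)$ and a very small failure probability is required (Corollary III.2).

## II. THE $r$ STAGE $\ell_1$ METHOD

Write $x_T$ for the vector equal to $x$ on $T$ and to zero elsewhere.

> **Algorithm 1** ($r$ stage $\ell_1$ algorithm)
>
> **Input:** $A$, $y$ and positive integer steps $t_1,t_2,\dots$. Set $T_1=\emptyset$.
>
> **For** $j=1,\dots,r$:
> 1. Choose $z^{(j)}\in\operatorname{argmin}\{\|z_{T_j^c}\|_1: Az=y\}$.
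> 2. Let $J_j$ index the $t_j$ nonzero entries of $z^{(j)}$ of largest modulus outside $T_j$, or all of them if there are fewer.
> 3. Set $T_{j+1}=T_j\cup J_j$.
>
> **Output:** $z^{(r)}$.

For $r=2$ and $t_1=\rho m$ this is the algorithm of [1], with the convention that zero entries are not released. A method *recovers* $x$ if it outputs $x$ on input $Ax$, however ties between minimizers or entries are broken.

The lower bound also covers two variants.

- The *reselecting* method takes for $T_{j+1}$ the $t$ largest nonzero entries of $z^{(j)}$, with $t$ fixed.
- A *free* method takes for $T_{j+1}$ any subset of $T_j\cup\operatorname{supp}z^{(j)}$, chosen by an arbitrary procedure. This includes the alternating $\ell_1$ algorithm, however its positive thresholds are tuned.

We say that $x$ has *width at most $b$* if
$$\|x_I\|_1\le\sqrt b\,\|x_I\|_2\qquad\text{for every index set } I.$$
Let $\Sigma_{k,b}$ be the set of such vectors in $\Sigma_k$. Then $\Sigma_{k,k}=\Sigma_k$.

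Call $x$ *$\alpha$-decaying* if its sorted moduli satisfy $|x|_{(i+1)}\le\alpha|x|_{(i)}$. Expanding $\|x_I\|_1^2$ shows that its width is at most $(1+\alpha)/(1-\alpha)$. Thus $\alpha=1/2$ gives width at most $3$, and the slow decay $\alpha=1-2/b$ gives width at most $b$.

## III. MAIN RESULTS

An index set is *independent* if the corresponding columns of $A$ are linearly independent. A matrix with $m\le n$ has *full spark* if all sets of size $m$ are independent.

### A. Two stages

**Proposition III.1** *For every matrix and every step $t_1$, the two stage algorithm recovers all of $\Sigma_k$ if and only if $\Delta_1$ does.*

**Proof.** Suppose that some $x\in\Sigma_k$, with support $S$, has an $\ell_1$ minimizer $z\ne x$. Put $x'=x-z_S\in\Sigma_k$ and $z'=z_{S^c}$. Then $Az'=Ax'$ and $z'\ne x'$. Moreover, $z'$ is an $\ell_1$ minimizer for $Ax'$, since adding $z_S$ to a better solution would improve on $z$. If the first stage returns $z'$, then $T_2\cap S=\emptyset$, and
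$$\|z'_{T_2^c}\|_1\le\|z'\|_1\le\|x'\|_1=\|x'_{T_2^c}\|_1 .$$
So $x'$ is not recovered.

Conversely, if $\Delta_1$ recovers $\Sigma_k$, then $\|h_S\|_1<\|h_{S^c}\|_1$ for all nonzero $h\in\ker A$ and all $|S|\le k$ [6]. The first stage returns $x$, so $T_2\subset\operatorname{supp}x$. The same inequality makes $x$ the unique minimizer at the second stage. ∎

### B. A lower bound for every matrix

We will build a signal from pieces of very different sizes. While the method fails on the large pieces, the small ones can influence it only through a limited number of discrete choices. A counting argument will dispose of those choices.

We first fix a rule for choosing minimizers. For independent $T$, let $z(T,x)$ be the solution of $Az=Ax$ that minimizes
$$F(z)=\big(\|z_{T^c}\|_1,\ (z_i)_{i\notin T}\big)$$
in lexicographic order. It exists and is unique, because $z_{T^c}$ determines $z_T$.

**Lemma III.1** *The set $T\cup\operatorname{supp}z(T,x)$ is independent. For every $x$ there is $\varepsilon(x)>0$ such that, whenever $\|x'-x\|_\infty<\varepsilon(x)$ and $T$ is independent, the vectors $z=z(T,x)$ and $z'=z(T,x')$ satisfy:*

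*i. if $z\ne x$, then $z'\ne x'$;*

*ii. $\operatorname{supp}z\subset\operatorname{supp}z'$;*

*iii. if $|z_i|>|z_l|$, then $|z'_i|>|z'_l|$.*

**Proof.** Suppose a nonzero $h\in\ker A$ is supported in $T\cup\operatorname{supp}z$. Then $h_{T^c}\ne0$, so $\theta\mapsto F(z+\theta h)$ is affine and nonconstant near $0$. This contradicts optimality.

There are finitely many sets $T$, so for the rest it suffices to prove that $z(T,\cdot)$ is continuous. Let $x_l\to x$ and $z_l=z(T,x_l)$. The $z_l$ have independent supports, so they are bounded. Pass to a subsequence with limit $z_*$, so that $Az_*=Ax$. For large $l$, the vector $z_l-z_*/2$ has the signs of $z_*$ on $\operatorname{supp}z_*$. Hence
$$F(z_l)=F(z_l-z_*/2)+F(z_*)/2 .$$
If $z_*\ne z=z(T,x)$, then $F(z)$ is lexicographically smaller than $F(z_*)$. Each component of $F$ is subadditive, so $z_l-z_*/2+z/2$ is feasible for $x_l$ and better than $z_l$. Thus $z_*=z$. ∎

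The next lemma is a randomized form of the volume argument of [4], [5].

**Lemma III.2** *Assume $n\ge16e^8m$ and put $p=\lceil 8m/\ln(n/16m)\rceil$. Let $E$ be a set of at least $n/2$ indices. There is a random vector $\xi\in\{0,\pm1\}^n$, supported on at most $2p$ indices of $E$, with the following property. For each $T$ with $|T|\le m$, with probability at least $1-6^{-m}$, no vector $x'$ having the signs of $\xi$ on $\operatorname{supp}\xi$ minimizes $\|z_{T^c}\|_1$ subject to $Az=Ax'$.*

**Proof.** Note that $p\le m$. The function $N(y)=\min\{\|z\|_1:Az=y\}$ is a norm on the range of $A$, which has dimension at most $m$. By the standard covering bound, its ball of radius $p$ can be partitioned into at most $9^m$ cells of diameter at most $p/2$.

Let $I,I'$ be independent uniform $p$-subsets of $E$. By Cauchy–Schwarz, $A\mathbf 1_I$ and $A\mathbf 1_{I'}$ lie in the same cell with probability at least $9^{-m}$. Let $\xi$ be $\mathbf 1_I-\mathbf 1_{I'}$ conditioned on this event. Then $A\xi=Av$ for some $v$ with $\|v\|_1\le p/2$.

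For small $\theta>0$, replacing $x'$ by the feasible vector $x'-\theta\xi+\theta v$ changes the objective by at most
$$\theta\,\big(p/2-|\operatorname{supp}\xi\setminus T|\big).$$
This is negative unless $|I\cap(I'\cup T)|\ge p/2$. Since $|I'\cup T|\le2m$, that event has unconditional probability at most $2^p(4m/n)^{p/2}\le e^{-4m}$. Its conditional probability is at most $(9e^{-4})^m\le6^{-m}$. ∎

A *run* for $x$ is a sequence $(T_1,\dots,T_j)$ with $j\le r$ and $T_1=\emptyset$, in which each $T_{l+1}$ is allowed by the method after the solution $z(T_l,x)$. For a free method we allow every subset of $T_l\cup\operatorname{supp}z(T_l,x)$. By Lemma III.1, all sets in a run are independent, and each has at most $2^m$ successors.

A run is *winning* if $z(T_j,x)=x$ and $z(T_l,x)\ne x$ for $l<j$. Every recovered signal has a winning run.

A *test family* is a finite set $\mathcal X\subset\Sigma_k$ that contains $0$ and has the following extension property. Let $x\in\mathcal X$, and let $\xi\in\{0,\pm1\}^n$ be supported outside $\operatorname{supp}x$, with $x+\xi\in\Sigma_k$. Then $\mathcal X$ contains a vector $x+w$ with $\operatorname{sign}w=\xi$ and $\|w\|_\infty<\varepsilon(x)$.

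For a free method we also require every $x\in\mathcal X$ to be *generic*: if $Ax$ lies in the span of the columns in a set $B$ with $|B|<m$, then $\operatorname{supp}x\subset B$.

**Lemma III.3** *Assume that the method recovers all members of a test family $\mathcal X$. Let $x\in\mathcal X$ and $\|x'-x\|_\infty<\varepsilon(x)$. Then every winning run for $x'$ has an initial segment that is a winning run for $x$.*

**Proof.** Let $(T_1,\dots,T_j)$ be winning for $x'$. By Lemma III.1(i), $z(T_j,x)=x$. Let $i$ be the first index with $z(T_i,x)=x$. We show by induction that $(T_1,\dots,T_i)$ is a run for $x$. Assume that $(T_1,\dots,T_l)$ is one, with $l<i$, and put $z=z(T_l,x)\ne x$.

*Algorithm 1.* Suppose $z$ had at most $t_l$ nonzero entries outside $T_l$. On input $Ax$, the algorithm could then reach the independent set $T_l\cup\operatorname{supp}z$. All later stages would return $z$, the only feasible vector of objective zero. This contradicts the recovery of $x$. So $z$ has more than $t_l$ such entries. By (ii) and (iii), $T_{l+1}\setminus T_l$ indexes $t_l$ largest ones, as required.

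*Reselecting method.* The same argument applies, counting all nonzero entries of $z$.

*Free method.* The set $B=T_l\cup\operatorname{supp}z$ is independent and $z\ne x$, so $B$ does not contain $\operatorname{supp}x$. Genericity gives $|B|=m$. By (ii) and independence, $T_l\cup\operatorname{supp}z(T_l,x')=B$. Hence $T_{l+1}\subset B$. ∎

**Lemma III.4** *If the method recovers all members of a test family, then $m\ge k$. If moreover $k\ge12r$, then $m\ge k\ln(en/k)/(100r)$.*

**Proof.** The family contains a vector with $k$ nonzero entries, while each $z(T,x)$ has at most $m$. So $m\ge k$. It follows that $k\ln(16em/k)\le4m$, and therefore
$$k\ln(en/k)\le k\ln(n/16m)+4m.\tag{2}$$
If $n<16e^8m$, the right side is at most $12m$ and we are done. Otherwise let $p$ be as in Lemma III.2. We claim that $k<6rp$.

Suppose not, and define
$$\Psi(x)=\sum_{\text{winning runs for }x}8^{-m\cdot\text{length}} .$$
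Then $\Psi(0)=8^{-m}$, and $\Psi(x)\ge8^{-mr}$ for every $x\in\mathcal X$.

Take $x\in\mathcal X$ with at most $k-2p$ nonzero entries. Draw $\xi$ from Lemma III.2 with $E=(\operatorname{supp}x)^c$, and let $x'=x+w\in\mathcal X$ be a corresponding extension. By Lemma III.3, every winning run for $x'$ is a winning run for $x$ followed by $d\ge0$ further sets.

Fix a winning run for $x$. Its last set does not depend on $\xi$, so this run is winning for $x'$ with probability at most $6^{-m}$. For each $d\ge1$, it has at most $2^{md}$ extensions by $d$ sets that are runs for $x'$. Hence
$$\mathbb E\,\Psi(x')\le\Big(6^{-m}+\sum_{d\ge1}4^{-md}\Big)\Psi(x)\le2^{-m}\Psi(x).$$

So some extension by at most $2p$ entries divides $\Psi$ by at least $2^m$. Starting from $0$ and doing this $3r$ times gives a member of $\mathcal X$ with $\Psi\le8^{-m(r+1)}$. This contradiction proves the claim.

Since $k\ge12r$, the claim gives $k\ln(n/16m)\le96rm$. We conclude by (2). ∎

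These lemmas give the lower bound.

**Theorem III.1** *Let $0<\alpha<1$ and $12r\le k\le n$. Consider Algorithm 1 or the reselecting method with an arbitrary matrix, or a free method with a full spark matrix. If $r$ stages recover every $\alpha$-decaying vector of $\Sigma_k$, then*
$$m\ge\max\Big\{k,\ \frac{k\ln(en/k)}{100\,r}\Big\}.$$

**Proof.** We construct a test family of $\alpha$-decaying vectors. Put $\mathcal X_0=\{0\}$ and $e_0=1$. Given $\mathcal X_l$, choose
$$0<e_{l+1}<\min\Big\{\alpha e_l,\ \min_{x\in\mathcal X_l}\varepsilon(x)\Big\}.\tag{3}$$
Let $\mathcal X_{l+1}$ consist of all vectors obtained from a member of $\mathcal X_l$ by changing one zero entry to $\pm e_{l+1}$. The union $\mathcal X=\mathcal X_0\cup\dots\cup\mathcal X_k$ has the extension property.

In the full spark case, genericity is preserved if $e_{l+1}$ avoids finitely many values. Indeed, let $i$ be the new index and let $|B|<m$. If $i\in B$, the condition for $B$ follows from the genericity of the previous vector. If $i\notin B$, column $i$ is outside the span of the columns in $B$, so at most one value of the new entry puts $Ax$ in this span.

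Lemma III.4 now applies. ∎

### C. The bound is attained by Gaussian matrices

With as few rows as in (1), some sets of $O(k)$ columns are badly conditioned, and the algorithm may meet them. We will show that each stage that finds few support indices exposes a new near dependence among the released columns. A Gaussian matrix cannot supply such dependences at more than a small fraction of the stages.

**Lemma III.5** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m<n$. Let $r\ge3$, $d=k+rt$ and $\sigma=e^{-r/4}/100$. Assume*
$$d\le\frac m{100},\qquad t\ln\frac{en}t+1\le\frac m{200},\qquad d\ln\frac{en}d\le\frac{rm}{16}.\tag{4}$$
*With probability at least $1-4e^{-m/200}$, the following hold.*

*i. $\|Af\|_2\le2(\|f\|_2+\|f\|_1/\sqrt t)$ for all $f\in\mathbb R^n$.*

*ii. $\|Af\|_2\ge\sigma\|f\|_2$ for all $f\in\Sigma_d$.*

*iii. For all disjoint sets $J_1,\dots,J_{r-1}$ of size at most $t$, fewer than $r/6$ indices $j\le r-2$ are bad. Here $T_j=J_1\cup\dots\cup J_{j-1}$, and $j$ is called bad if some $g$ supported in $T_{j+2}$ satisfies $\|Ag\|_2<\|g_{T_j^c}\|_2/4$.*

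**Proof.** We use a standard fact [6]. For a $q\times s$ matrix of independent standard normal entries with $q\ge s$, each of the events $\sigma_{\max}>\sqrt q+\sqrt s+v$ and $\sigma_{\min}<\sqrt q-\sqrt s-v$ has probability at most $e^{-v^2/2}$.

i. All submatrices with $t$ columns have norm at most $2$, except with probability $(en/t)^te^{-m/8}\le e^{-m/10}$. Split $f$ into blocks of $t$ entries in order of decreasing modulus, as in [14]. The $\ell_2$ norms of the blocks sum to at most $\|f\|_2+\|f\|_1/\sqrt t$.

ii. Fix $d$ columns. Their norm exceeds $1/\sigma$ with probability at most $e^{-rm/8}$. Take a $\sigma^2$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\sigma^2)^d$ points. If the norm is at most $1/\sigma$ and (ii) fails on these columns, some point $f$ of the net has $\|Af\|_2\le2\sigma$. The bound $\mathbb P(\chi^2_m\le am)\le(ea)^{m/2}$ shows that this has probability at most
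$$(3/\sigma^2)^{m/4}(4\sigma)^m\le e^{-rm/8}.$$
By (4), a union bound over the column sets leaves a failure probability of at most $2e^{-rm/16}$.

iii. Fix the sets and an index $j$. Condition on the columns in $T_j$, and project the columns in $J_j\cup J_{j+1}$ onto the orthogonal complement of their span. This gives a matrix of independent $\mathcal N(0,1/m)$ entries with at least $0.99m$ rows and at most $m/100$ columns. If $j$ is bad, its least singular value is below $1/4$. This has conditional probability at most $e^{-m/8}$.

Whether $j$ is bad depends only on the columns in $T_{j+2}$. So $\ell$ given indices of the same parity are all bad with probability at most $e^{-\ell m/8}$. Take $\ell=\lceil r/12\rceil$. Summing over the sets and the indices bounds the failure probability by
$$(en/t)^{rt}\,2^r\,e^{-rm/96}\le e^{-rm/200}.\qquad∎$$

**Theorem III.2** *There are absolute constants $C_1$ and $C$ with the following property. Let $1\le b\le k\le n$, $3\le r\le3+\ln(k/b)$, $t=\lceil C_1k/r\rceil$ and*
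$$m\ge C\Big(k+\frac{k\ln(en/k)}r\Big).$$
*Let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-4e^{-m/200}$, for all $x^\circ\in\Sigma_{k,b}$ and all $u\in\mathbb R^n$, Algorithm 1 with all steps equal to $t$, applied to $x=x^\circ+u$, satisfies*
$$\|z^{(r)}-x\|_2\le1100\,e^{r/4}\big(\|u\|_2+\|u\|_1/\sqrt t\big).$$
*If $u=0$, recovery is exact, and any further stages also return $x$.*

**Proof.** If $m\ge n$, then $A$ is almost surely injective, so assume $m<n$. Put $\beta=\sqrt{b/t}$. Since $\beta^2\le re^{3-r}/C_1$, a large $C_1$ ensures
$$\beta\le\sigma/1000,\qquad 10^4k/t\le r/12.\tag{5}$$
We have $k/r\le t\le2C_1k/r$ and $k\le d\le(1+2C_1)k$, so (4) holds for $C$ large. We work on the event of Lemma III.5.

Let $S=\operatorname{supp}x^\circ$ and
$$\gamma=\|u\|_2+\|u\|_1/\sqrt t,\qquad \nu_j=\|x^\circ_{T_j^c}\|_2,\qquad f^{(j)}=z^{(j)}_{T_{j+1}^c}.$$
The sequence $\nu_j$ is nonincreasing, and $\|Au\|_2\le2\gamma$.

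*Step 1: a bound valid at every stage.* Optimality and the width assumption give
$$\|z^{(j)}_{T_j^c}\|_1\le\|x_{T_j^c}\|_1\le\sqrt t\,(\beta\nu_j+\gamma).$$
Removing the $t$ largest entries leaves $\|f^{(j)}\|_2\le\beta\nu_j+\gamma$. By Lemma III.5(i), $\|Af^{(j)}\|_2\le4(\beta\nu_j+\gamma)$. The vector $z^{(j)}_{T_{j+1}}-x^\circ$ belongs to $\Sigma_d$, and its image is $Au-Af^{(j)}$. By Lemma III.5(ii),
$$\sigma\nu_{j+1}\le\sigma\|z^{(j)}_{T_{j+1}}-x^\circ\|_2\le4\beta\nu_j+6\gamma.\tag{6}$$

We claim that $\nu_r\le1000\gamma/\sigma$. Suppose not. Then $\nu_r>0$, and (5) and (6) give, for all $j\le r$,
$$\beta\le10^{-5},\qquad\gamma\le10^{-5}\nu_j,\qquad\nu_{j+1}\le\nu_j/100.\tag{7}$$

*Step 2: a stage that finds few support indices is bad.* Let $j\le r-2$ satisfy $|J_j\cap S|\le t/10^4$. Write $z=z^{(j)}$, $f=f^{(j)}$, $J=J_j$ and $a=\|(z-x^\circ)_J\|_2$. By optimality,
$$\|z_{J\cap S}\|_1+\|z_{J\setminus S}\|_1+\|f\|_1\le\|x^\circ_{J\cap S}\|_1+\|x^\circ_{T_{j+1}^c}\|_1+\|u\|_1 .$$
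Cauchy–Schwarz on $J\cap S$ and the width assumption then yield
$$\|z_{J\setminus S}\|_1+\|f\|_1\le\sqrt t\,R,\qquad R=\frac a{100}+\beta\nu_{j+1}+\gamma .$$
If $f\ne0$, then $|J\setminus S|\ge t/2$, so $\|f\|_\infty\le2\|z_{J\setminus S}\|_1/t$. In all cases, therefore, $\|f\|_2\le R$ and $\|Af\|_2\le4R$.

The vector $g=z_{T_{j+1}}-x^\circ_{T_{j+2}}$ is supported in $T_{j+2}$, and $Ag=Ax^\circ_{T_{j+2}^c}+Au-Af$. By (7),
$$\|Ag\|_2\le2(1+\beta)\nu_{j+2}+2\gamma+4R\le0.04\,(a+\nu_{j+1}).$$
On the other hand,
$$\|g_{T_j^c}\|_2^2=a^2+\nu_{j+1}^2-\nu_{j+2}^2\ge(a+\nu_{j+1})^2/4>0 .$$
Thus $j$ is bad.

*Step 3: counting the stages.* The sets $J_j$ are disjoint. By (5), at most $r/12$ of them contain more than $t/10^4$ indices of $S$. By Step 2 and Lemma III.5(iii),
$$r-2\le r/12+r/6,$$
which is false for $r\ge3$. This proves the claim.

It follows that $\beta\nu_r\le\gamma$. Applying (6) with $j=r$ gives
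$$\|z^{(r)}-x\|_2\le10\gamma/\sigma+\|f^{(r)}\|_2+\|u\|_2\le11\gamma/\sigma,$$
which is the stated bound. If $u=0$, then $S\subset T_r$ and $T_r$ is independent. Every later stage therefore returns $x$ and releases nothing new. ∎

### D. The sharp tradeoff

Let $m^*(n,k,b,r)$ be the least number of rows of a matrix for which Algorithm 1, with some choice of steps, recovers all of $\Sigma_{k,b}$ in $r$ stages.

**Corollary III.1** *Let $3\le b\le k\le n$.*

*i. If $1\le r\le\min\{3+\ln(k/b),\,k/12\}$, then*
$$m^*(n,k,b,r)\asymp k+\frac{k\ln(en/k)}r$$
*with absolute constants.*

*ii. If $b\le\sqrt k$ and $n\le k^\kappa$, the same holds for every $r\ge1$, with constants depending on $\kappa$. In particular, order $\ln(en/k)$ stages are necessary and sufficient for $m=O(k)$.*

**Proof.** Every $\frac12$-decaying vector has width at most $3$, so the lower bound in (i) is Theorem III.1. The upper bound is Theorem III.2 for $r\ge3$. For $r\le2$ it follows from Lemma I.1 and Proposition III.1.

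In (ii), if $r>3+\ln(k/b)$, apply Theorem III.2 with $\lfloor3+\ln(k/b)\rfloor$ stages. This uses $O(\kappa k)$ rows, and later stages keep the solution. If $r>k/12$, the claimed order is $O(\kappa k)$, and the bound $m\ge k$ of Lemma III.4 suffices. ∎

The decay can also be supplied by the measurement matrix. A *rescaled scheme* draws a matrix $A$ and a positive diagonal matrix $D$ at random. It measures $y=ADx$, runs Algorithm 1 on $(A,y)$ and returns $D^{-1}z^{(r)}$.

**Corollary III.2** *Let $k\le n$, $1\le r\le\min\{\ln k,\,k/12\}$ and $0<\delta\le(4n)^{-k}$. The least number of rows of a rescaled scheme that recovers each fixed $x\in\Sigma_k$ with probability at least $1-\delta$ is of order (1). The constants are absolute, and in particular independent of $\delta$.*

**Proof.** For the upper bound, fix a matrix from Corollary III.1 with $b=3$. Let $D=\operatorname{diag}(4^{\ell i})_{i\le n}$, with $\ell$ uniform in $\{1,\dots,\lceil k^2/\delta\rceil\}$. For each pair of support indices, the ratio of the two moduli in $Dx$ lies in $(1/2,2)$ for at most one value of $\ell$. So $Dx$ is $\frac12$-decaying with probability at least $1-\delta$.

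For the lower bound, use the family $\mathcal X$ from the proof of Theorem III.1. Choose the deterministic numbers $e_1,\dots,e_k$ successively, so small that at each step
$$\|D\|\,e_{l+1}<\min_{x\in\mathcal X_l}\varepsilon(Dx)$$
with probability at least $1-1/(2k)$. Then $D\mathcal X$ is a test family for $A$ with probability at least $1/2$. Since $\delta|\mathcal X|\le\delta(2n+1)^k<1/2$, some realization of the scheme recovers a whole test family. Lemma III.4 concludes the proof. ∎

## IV. SCOPE OF THE RESULTS

Theorem III.1 applies in particular to recovery of all of $\Sigma_k$ by one fixed matrix. We have not proved that its dependence on $r$ is sharp for that problem: the matching upper bounds need either small width or a random rescaling. We also do not determine the optimal order when $n$ is superpolynomial in $k$ and $r\gg\ln k$.

The hard signals of Theorem III.1 and the rescaling of Corollary III.2 can have a very large dynamic range, so these are statements about exact arithmetic. For fixed $r$, by contrast, Theorem III.2 covers signals with $k$ nonzero entries whose dynamic range is bounded independently of $k$ and $n$.

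The lower bounds concern uniform recovery or very small failure probabilities. They are consistent with the gains on random signals reported in [1], [7], [10]. We have not optimized the constants and report no simulations.

## REFERENCES

[1] S. Chrétien, The two stage $\ell_1$ approach to the compressed sensing problem, preprint.

[2] S. Chrétien, An alternating $\ell_1$ approach to the compressed sensing problem, *IEEE Signal Process. Lett.* 17, 2010.

[3] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* 22, 2009.

[4] N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, *Discrete Comput. Geom.* 36, 2006.

[5] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* 26, 2010.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

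[7] E. Candès, M. Wakin and S. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, *J. Fourier Anal. Appl.* 14, 2008.

[8] Y. Wang and W. Yin, Sparse signal reconstruction via iterative support detection, *SIAM J. Imaging Sci.* 3, 2010.

[9] V. L. Le, F. Lauer and G. Bloch, Selective $\ell_1$ minimization for sparse recovery, *IEEE Trans. Automat. Control* 59, 2014.

[10] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, arXiv:1111.1396.

[11] M. Davenport and M. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, *IEEE Trans. Inform. Theory* 56, 2010.

[12] A. Fletcher, S. Rangan and V. Goyal, Ranked sparse signal support detection, arXiv:1110.6188.

[13] D. Wipf and B. Rao, Comparing the effects of different weight distributions on finding sparse representations, *NIPS*, 2005.

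[14] D. Needell and J. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* 26, 2009.
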